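# AN INTEGRAL TEST FOR THE STABILITY OF CONVEX PROGRAMS WITH LINEAR CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

#### ABSTRACT

A convex program with linear constraints and finite value has Lagrange multipliers if its objective is Lipschitz on a polyhedron and $+\infty$ elsewhere. We ask how far the Lipschitz condition can be relaxed to a modulus of continuity for the gradient on that polyhedron. No unbounded modulus suffices by itself. Given also a bound, decaying no faster than $1/R$, on the error caused by confining the variables to a ball of radius $R$, an integral test decides exactly whether multipliers are guaranteed. For Lipschitz gradients, an error of order $(\log R)^{-\mu}$ guarantees them if and only if $\mu>1$. When the test fails, some program in two variables has an infinite duality gap. For semialgebraic objectives, uniformly bounded oscillation of the subgradients on unit balls suffices, with no condition on the error.

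## 1. INTRODUCTION

Theorem 1 of this note shows how far the Lipschitz hypothesis in a stability theorem of Walkup and Wets [12] can be weakened to a continuity hypothesis on the gradient. It rests on Theorem 2, which estimates how much can be gained by violating the constraints at a point of given size. Both concern the program

$$\inf f(x),\qquad Ax=b,\qquad x\ge 0, \tag{1}$$

where $f$ is convex, finite on a closed convex polyhedron $D\subset R^n$, and $+\infty$ elsewhere. Suppose its value $v$ is finite. We call (1) *stable* if some multiplier $u^*$ satisfies $f(x)+u^*(b-Ax)\ge v$ for all $x\ge0$. We say that it has an *infinite duality gap* if this expression is unbounded below on $x\ge 0$ for every $u^*$.

Walkup and Wets proved that (1) is stable when $f$ is Lipschitz on $D$. They noted that convex quadratic programs are also stable, that a local Lipschitz condition is insufficient, and that they knew of no reasonable condition covering both stable cases [12, §3].

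One such condition is that $f$ agree on $D$ with a finite convex function on $R^n$ [8, Theorem 28.2]. But extendability is not a local property, and it can fail for smooth functions on unbounded convex sets [9,1]. Other results on duality gaps use special structure such as separability [10], or conditions on conjugates and approximate subdifferentials [2].

The most natural condition that can be checked on $D$ itself is a bound on the Hessian. It fails. On $D=[0,1]\times[0,\infty)$ let

$$f(x)=\tfrac12x_1^2-x_1\log\log y+\frac1{\log y},\qquad y=x_2+e. \tag{2}$$

With $w=1/(y\log y)$, the second derivatives are $f_{11}=1$, $f_{12}=-w$ and $f_{22}=w^2(1+2/\log y)-x_1w'\ge w^2$. So the Hessian is bounded and positive semidefinite. Under the constraint $x_1=0$ the value is $0$, while for every fixed $x_1\in(0,1]$ the infimum is $-\infty$. We shall see that this example lies on the threshold of stability.

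To state the results, call a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(1)=1$ a *modulus*. A function $g$ *has modulus $\omega$ on $D$* if there are vectors $G(x)$, parallel to the affine hull of $D$, and a constant $L$ such that

$$g(y)\ge g(x)+\langle G(x),y-x\rangle,\qquad \|G(x)-G(y)\|\le L\,\omega(\|x-y\|)\qquad(x,y\in D). \tag{3}$$

We allow $\omega(0)>0$, so $g$ need not be differentiable. Lipschitz convex functions have modulus $1$, and convex quadratic functions have modulus $s$.

The *truncation error* of (1), on a logarithmic scale, is

$$\varepsilon(t)=\inf\{f(x)\mid Ax=b,\ x\ge0,\ \|x\|\le e^t\}-v .$$

A *rate* is a nonincreasing function $\delta$ on $[1,\infty)$ that tends to $0$ and satisfies $e^{-t}\le\delta(t)\le1$. A program (1), of any size, is *of class $(\omega,\delta)$* if its value is finite, $\varepsilon(t)=O(\delta(t))$ as $t\to\infty$, and $f=g+h$ on $D$, where $g$ has modulus $\omega$ on $D$ and $h$ is any finite convex function on $R^n$.

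Finally, for $0<r\le 1$, $0<\eta\le1$ and $t\ge1$, put

$$\alpha(r)=\min_{r\le s\le1}\frac{\omega(s)}{1+\log(s/r)},\qquad \Omega(\eta)=\inf_{0<r\le1}\max\Big\{\frac\eta r,\ \alpha(r)\Big\},\qquad \Lambda(t)=1+\int_1^t\Omega\Big(\frac{\delta(\tau)}\tau\Big)d\tau .$$

For $\omega(s)=s$ we have $\Omega(\eta)=\sqrt\eta$. Other special cases are worked out in §3. In §4 the results are applied to semialgebraic objectives and to stochastic programs with recourse.

THEOREM 1. *Let $\omega$ be a modulus and $\delta$ a rate.*

*(i) Every program of class $(\omega,\delta)$ is stable if $\omega$ is bounded or if*

$$\int_1^\infty\Omega\big(\delta(t)/t\big)\,dt<\infty. \tag{4}$$

*(ii) If $\omega$ is unbounded and (4) fails, some program of class $(\omega,\delta)$ has an infinite duality gap. It can be chosen with $D=R^2_+$, $h=0$, and the single equation $x_1=0$.*

THEOREM 2. *Let $\omega$ be a modulus and $\delta$ a rate.*

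*(i) For each program of class $(\omega,\delta)$ there is a constant $C$ such that*

$$f(x)\ge v-C\,\|Ax-b\|\;\Lambda\big(\log(e+\|x\|)\big)\qquad\text{for all }x\ge0 .$$

*(ii) Suppose $\Lambda$ is unbounded, $\sup_t\delta(2t)/\delta(t)<1$, and $\log s=O(\omega(s))$ as $s\to\infty$. Then this order is attained. That is, there are a program of class $(\omega,\delta)$ and a constant $c>0$ such that, for every large $t$, some $x\ge0$ with $\|Ax-b\|=1$ and $\|x\|\le e^t$ has $f(x)\le v-c\Lambda(t)$.*

## 2. PROOF OF THEOREM 2

DEFINITIONS. Let $P=D\cap R^n_+$, $\kappa(u)=\{x\in P\mid Ax=b-u\}$, $K=\kappa(0)$, and $\phi(u)=\inf\{f(x)\mid x\in\kappa(u)\}$. Balls in $D$ are taken relative to its affine hull. The letter $C$ denotes constants that may depend on the program, $\omega$ and $\delta$, and may change from line to line. We often use the inequality $\omega(\lambda s)\le\lambda\omega(s)$ for $\lambda\ge1$.

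Suppose $g$ satisfies (3). Then $G$ is locally bounded, so $g$ is continuous and convex on $D$. For $x\in D$ let $S(x)$ be the convex hull of all limits of sequences $G(y_k)$ with $y_k\in D$ and $y_k\to x$. This is a nonempty compact set. A *tangent at $x$* is an affine function $\ell$ with $\ell(x)=g(x)$ and $\nabla\ell\in S(x)$. Taking limits and convex combinations in (3), we find that tangents $\ell$ at $x$ and $\ell'$ at $y$ satisfy

$$\|\nabla\ell-\nabla\ell'\|\le L\omega(\|x-y\|),\qquad 0\le g(y)-\ell(y)\le L\|x-y\|\,\omega(\|x-y\|). \tag{5}$$

The last inequality holds because $g(y)-\ell(y)\le\langle\nabla\ell'-\nabla\ell,\,y-x\rangle$.

LEMMA 1. *The function $\alpha$ is nondecreasing, and $r\le\alpha(r)\le\omega(r)$. For $0<\eta\le1$ the equation $r\alpha(r)=\eta$ has a unique root $\rho(\eta)$. It increases with $\eta$, and*

$$\eta\le\rho(\eta)\le\sqrt\eta,\qquad \Omega(\eta)=\alpha(\rho(\eta))=\eta/\rho(\eta).$$

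*Moreover $\Omega$ is nondecreasing and $\Omega(\eta)/\sqrt\eta$ is nonincreasing. With $\Omega(0)=0$, we have $\Omega(\sum\eta_i)\le\sum\Omega(\eta_i)$ whenever $\eta_i\ge0$ and $\sum\eta_i\le1$.*

Proof. The definition shows that $\alpha$ is nondecreasing, $\alpha\le\omega$ and $\alpha(1)=1$.

We claim that $\alpha(\lambda r)\le\lambda\alpha(r)$ if $\lambda\ge1$ and $\lambda r\le1$. Let $s$ attain the minimum defining $\alpha(r)$. If $s\ge\lambda r$, the claim follows from $1+\log(s/r)\le\lambda\big(1+\log(s/(\lambda r))\big)$. If $s\le\lambda r$, then

$$\alpha(\lambda r)\le\omega(\lambda r)\le\lambda\,\omega(s)\,r/s\le\lambda\alpha(r),$$

since $1+\log(s/r)\le s/r$.

Thus $\alpha(r)/r$ is nonincreasing, $\alpha(r)\ge r$, and $\alpha$ is continuous. This gives the assertions about $\rho$. The infimum defining $\Omega$ is attained where its two terms are equal. Finally, $\Omega(\eta)^2/\eta=\alpha(\rho)/\rho$ is nonincreasing. Hence so is $\Omega(\eta)/\eta$, which implies subadditivity. ∎

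The next lemma removes the term $h$.

LEMMA 2. *Suppose $f=g+h$ on $D$, where $g$ is convex on $D$ and $h$ is finite and convex on $R^n$, and suppose $v$ is finite. Then there is an affine function $h_0\le h$ such that replacing $h$ by $h_0$ leaves the value of (1) unchanged and does not increase the truncation error.*

Proof. The function equal to $v-g$ on $K$ and $-\infty$ elsewhere is concave and lies below $h$. By Fenchel's duality theorem [8, Theorem 31.1], an affine function $h_0$ lies between them. Then $v\le g+h_0\le f$ on $K$. ∎

For a convex function with Lipschitz gradient on all of $R^n$, the amount by which the tangent at $y$ underestimates $g(x)$ controls the difference of the gradients at $x$ and $y$ [7, Theorem 2.1.5]. Drori [3] showed that this inequality can fail on a half-plane, and obtained substitutes by chaining local inequalities along a segment. We borrow the chaining idea, with steps in geometric progression.

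LEMMA 3. *Let $g$ have modulus $\omega$ on $D$. There is a constant $C$ such that, whenever $N\ge1$, $e^{-N}\le r\le1$, and $\ell,\ell'$ are tangents at points $x,y\in D$ with $\|x-y\|\le e^N$,*

$$\|\nabla\ell'-\nabla\ell\|\le C\Big(\frac{g(x)-\ell'(x)}r+N\alpha(r)\Big).$$

Proof. Write $D=D_0+D_\infty$, where $D_\infty$ is the recession cone and $D_0\subset D$ is a polytope containing a ball with center $o$ and radius $\beta\in(0,1]$. Put $\gamma=1+(\operatorname{diam}D_0)/\beta$. Let $p=p_0+p_\infty\in D$ and $0<\sigma\le\beta$. The ball of radius $\sigma$ about $p+(\sigma/\beta)(o-p_0)$ lies in $D$, and its center is within $\gamma\sigma$ of $p$.

Let $s$ attain the minimum defining $\alpha(r)$, and put

$$\bar r=\beta r/e,\qquad \bar s=\beta s,\qquad \theta=\bar r/\bar s\le1/e .$$

Then $\log(1/\theta)=1+\log(s/r)\le2N$. Let $y_i=x+\theta^i(y-x)$, and let $k\ge0$ be least with $\|y_k-x\|\le\bar r$. Since $\|y-x\|/\bar r\le e^{CN}$, we have $k+1\le CN/\log(1/\theta)$. Therefore

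$$(k+1)\,\omega(s)\le CN\alpha(r). \tag{6}$$

Choose tangents $\ell_i$ at $y_i$, with $\ell_0=\ell'$. Let $z$ be any point of the affine hull of $D$ with $\|z-x\|\le\bar r$. It need not belong to $D$.

Fix $i<k$. Choose a ball in $D$ of radius $\bar s$ whose center $q$ is within $\gamma\bar s$ of $y_i$. The point

$$q'=(1-\theta)z+\theta q=(1-\theta)x+\theta\Big[q+\frac{1-\theta}\theta(z-x)\Big]$$

belongs to $D$, since the bracketed point lies in that ball. Also $\|q'-y_{i+1}\|\le(1+\gamma)\bar r$. By (5), the affine function $\Delta=\ell_i-\ell_{i+1}$ satisfies

$$\Delta(q')\le g(q')-\ell_{i+1}(q')\le L(1+\gamma)^2\,\bar r\,\omega(s),\qquad -\Delta(q)\le g(q)-\ell_i(q)\le L\gamma^2\,\bar s\,\omega(s).$$

As $(1-\theta)\Delta(z)=\Delta(q')-\theta\Delta(q)$ and $\theta\bar s=\bar r$, it follows that

$$\ell_i(z)-\ell_{i+1}(z)\le C\bar r\,\omega(s).$$

For the last step, $\ell_k(x)\le\ell(x)$ and (5) give $\ell_k(z)-\ell(z)\le L\bar r\,\omega(s)$. Adding these inequalities and using (6), we obtain $\ell'(z)-\ell(z)\le C\bar rN\alpha(r)$. The maximum of the left side over the permitted $z$ is $\ell'(x)-g(x)+\bar r\|\nabla\ell'-\nabla\ell\|$. Division by $\bar r$ proves the lemma. ∎

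We now prove part (i) of Theorem 2. By Lemma 2 we may absorb an affine function into $g$ and assume $f=g$ on $D$. Let

$$K_j=\{x\in K\mid \|x\|\le \exp(2^j)\}.$$

Choose $j_0\ge1$ so that, for $j\ge j_0$, the set $K_j$ is nonempty and $\varepsilon(2^j)\le C\delta(2^j)$. Let $x_j$ minimize $g$ on $K_j$.

If $y\in K_j$ and $0<\lambda\le1$, then (3) and the minimality of $x_j$ give $\langle G(x_j+\lambda(y-x_j)),\,y-x_j\rangle\ge0$. Letting $\lambda\to0$, we see that $\max_{p\in S(x_j)}\langle p,y-x_j\rangle\ge0$. By the minimax theorem, one $p$ serves for all $y\in K_j$. So there is a tangent $\ell_j$ at $x_j$ with

$$\ell_j\ge g(x_j)\ge v\quad\text{on }K_j. \tag{7}$$

Put $t=2^j$, $\eta=\delta(t)/t$ and $r=\rho(\eta)$. Then $r\ge\eta\ge e^{-2t}$ and $\|x_j-x_{j+1}\|\le e^{3t}$. By (7), $g(x_j)-\ell_{j+1}(x_j)\le\varepsilon(t)\le Ct\eta$. Lemma 3 with $N=3t$ yields

$$\|\nabla\ell_{j+1}-\nabla\ell_j\|\le Ct\,\Omega\big(\delta(t)/t\big)\le 2C\int_{t/2}^{t}\Omega\big(\delta(\tau)/\tau\big)\,d\tau .$$

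Summing, we get $\|\nabla\ell_j\|\le C\Lambda(2^{j-1})$ for all $j\ge j_0$.

Let $x\in P$, and let $x'$ be the nearest point of $K$. Hoffman's error bound [5] gives $\|x-x'\|\le C\|Ax-b\|$. Since projection onto $K$ is nonexpansive, $\|x'\|\le\|x\|+C$. Let $j\ge j_0$ be least with $x'\in K_j$. Then $2^{j-1}\le\log(e+\|x\|)+C$, and (7) gives

$$g(x)\ge\ell_j(x)\ge v-\|\nabla\ell_j\|\,\|x-x'\|\ge v-C\Lambda(2^{j-1})\|Ax-b\| .$$

Since $\Lambda$ is nondecreasing, Lipschitz, and at least $1$, part (i) follows.

All our lower bounds come from the following family of objectives.

LEMMA 4. *Let $a,r:[0,\infty)\to(0,1]$ be nonincreasing, with $a(\tau)\le\alpha(r(\tau))$ and $\int_0^\infty ar\le1$. Suppose that for some constant $M$*

$$\int_0^{\log s}a\le M\omega(s)\qquad(s\ge1). \tag{8}$$

*Then the function*

$$g(x)=\int_0^\infty a(\tau)\max\big\{r(\tau)(1-x_2e^{-\tau}),\ -x_1\big\}\,d\tau \tag{9}$$

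*has modulus $\omega$ on $R^2_+$. Under the constraint $x_1=0$ its infimum is $0$, and $\varepsilon(t)\le\int_t^\infty ar$. If $\int_0^\infty a=\infty$, the duality gap is infinite.*

Proof. The second term of the maximum is strictly larger exactly when

$$e^\tau\big(1+x_1/r(\tau)\big)<x_2 . \tag{10}$$

The left side increases with $\tau$, so these $\tau$ form a bounded initial interval. Let $\sigma(x)$ be its length. Thus $g$ is finite on $R^2_+$. Integrating the affine terms that are active at $x$ gives the subgradient

$$G(x)=\Big(-\int_0^{\sigma(x)}a\,d\tau,\ \ -\int_{\sigma(x)}^\infty a\,r\,e^{-\tau}d\tau\Big).$$

Let $s=\|x-x'\|$ and suppose $\sigma(x')<\sigma(x)$. Then $\|G(x)-G(x')\|\le2\int_{\sigma(x')}^{\sigma(x)}a$. Take $\sigma(x')<\tau'<\tau<\sigma(x)$ and write $r'=r(\tau')$. Since (10) holds for $(x,\tau)$ and fails for $(x',\tau')$,

$$e^\tau\Big(1+\frac{x_1}{r'}\Big)<x_2\le e^{\tau'}\Big(1+\frac{x_1+s}{r'}\Big)+s\le e^{\tau'}\Big(1+\frac{x_1}{r'}\Big)\Big(1+\frac{2s}{r'}\Big).$$

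Hence $\tau-\tau'\le\log(1+2s/r')$. Also $a\le\alpha(r')$ on $[\tau',\tau]$. There are three cases.

- If $s\le r'$, then $\int_{\tau'}^\tau a\le2s\,\omega(r')/r'\le2\omega(s)$.
- If $r'\le s\le1$, then $\int_{\tau'}^\tau a\le2\alpha(r')\big(1+\log(s/r')\big)\le2\omega(s)$.
- If $s\ge1$, then $\tau-\tau'\le\log(1+2/r')+\log s$. Split the interval accordingly. The first part contributes at most $2\omega(1)$, as in the previous case. The second contributes at most $\int_0^{\log s}a\le M\omega(s)$, because $a$ is nonincreasing.

So (3) holds with $L=4+2M$.

Next, $g(0,x_2)\ge0$ and $g(0,e^t)\le\int_t^\infty ar$. This gives the value and the bound on the truncation error. For fixed $x_1>0$, monotone convergence shows that $g(x)\to-x_1\int_0^\infty a$ as $x_2\to\infty$. This gives the last assertion. ∎

It remains to fit $a$ and $r$ to a given rate. For integers $j\ge0$ and real $\tau\ge0$ define

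$$d_j=\delta(2^j)-\delta(2^{j+1}),\qquad \eta(\tau)=\sum_{2^j>\tau}2^{-j}d_j,\qquad r(\tau)=\rho(\eta(\tau)),\qquad a_0(\tau)=\Omega(\eta(\tau)). \tag{11}$$

The functions $\eta$, $r$ and $a_0$ are nonincreasing, with values in $(0,1]$. By Lemma 1, $a_0=\alpha(r)$ and $a_0r=\eta$. Therefore $\int_0^\infty a_0r\le1$, and

$$\int_t^\infty a_0r\le\sum_{2^j>t}d_j\le\delta(t)\quad(t\ge1),\qquad \int_{2^{j-1}}^{2^j}a_0\ge2^{j-1}\Omega(2^{-j}d_j). \tag{12}$$

To prove part (ii) of Theorem 2, take $a=a_0$ in (9). Condition (8) holds because $a_0\le1$ and $\log s=O(\omega(s))$. So the program of Lemma 4 is of class $(\omega,\delta)$. By hypothesis, $d_j\ge c_0\delta(2^j)$ for some $c_0\in(0,1)$. Lemma 1 and (12) then give

$$\int_0^{2^J}a_0\ge\frac{\sqrt{c_0}}2\sum_{j=0}^J2^j\,\Omega\big(2^{-j}\delta(2^j)\big)\ge\frac{\sqrt{c_0}}2\big(\Lambda(2^{J+1})-1\big).$$

For $\tau<2^J$ we have $r(\tau)\ge2^{-J}d_J\ge c_0\exp(-2^{J+1})$. So (10) holds for all these $\tau$ at the point

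$$x=\big(1,\ 2c_0^{-1}\exp(3\cdot2^J)\big),$$

and consequently $g(x)\le1-\int_0^{2^J}a_0$.

Given a large $t$, choose $J$ with $2^{J+2}\le t<2^{J+3}$. Then $\|x\|\le e^t$. By concavity, $\Lambda(t)-1\le7\big(\Lambda(2^{J+1})-1\big)$. Since $\Lambda$ is unbounded, $g(x)\le-c\Lambda(t)$ for some $c>0$ and all large $t$. This completes the proof of Theorem 2.

## 3. DERIVATION OF THEOREM 1

Stability of (1) means that the convex function $\phi$ has a subgradient at $0$. We use the following fact [8, Theorem 23.3]: if $\phi(0)$ is finite and there is no such subgradient, then the directional derivative $\phi'(0;\bar u)$ is $-\infty$ for every $\bar u$ in the relative interior of $\operatorname{dom}\phi$. In particular, as in Gale [4], the program is stable if for some $C$

$$f(x)\ge v-C\|Ax-b\|\qquad\text{for all }x\in P. \tag{13}$$

If (4) holds, then $\Lambda$ is bounded and Theorem 2(i) gives (13). If $\omega$ is bounded, then $g$ is Lipschitz, and (13) follows from Lemma 2 and Hoffman's bound. This proves part (i).

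For part (ii), define $r$ and $a_0$ by (11). Since $\delta(2^j)=\sum_{i\ge j}d_i$, Lemma 1 gives

$$2^j\,\Omega\big(2^{-j}\delta(2^j)\big)\le\sum_{i\ge j}2^j\,\Omega(2^{-j}d_i)\le\sum_{i\ge j}2^{(j-i)/2}\,2^i\,\Omega(2^{-i}d_i).$$

Summing over $j$ and using (12), we find

$$\int_1^\infty\Omega\big(\delta(t)/t\big)\,dt\le4\sum_{i\ge0}2^i\,\Omega(2^{-i}d_i)\le8\int_0^\infty a_0 .$$

Thus $\int_0^\infty a_0=\infty$.

We now reduce $a_0$ so that (8) holds. As $\omega$ is unbounded, we can choose $0=t_0<t_1<\cdots$ tending to infinity so that $\omega(e^{t_k})\ge k+1$ and the numbers $m_k=\int_{t_{k-1}}^{t_k}a_0$ satisfy $1\le m_1\le m_2\le\cdots$. Put $a=a_0/m_k$ on $[t_{k-1},t_k)$. Then $a$ is nonincreasing, $a\le a_0$, and $\int_0^\infty a=\infty$. For $t_{k-1}\le t<t_k$ we have $\int_0^ta\le k\le\omega(e^t)$, which is (8).

By Lemma 4 and (12), the resulting program is of class $(\omega,\delta)$ and has an infinite duality gap. This proves Theorem 1.

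We record three consequences, writing $R=e^t$ for the radius of truncation.

*No unbounded modulus suffices by itself.* By Lemma 1, $\Omega(\eta)\ge\sqrt\eta$. So (4) fails for $\delta(t)=1/t$, whatever $\omega$ may be. Among conditions of the form (3), the Lipschitz condition of [12] is therefore best possible.

*Hölder gradients.* Let $\omega(s)=s^\nu$ with $0<\nu\le1$. Since $1+\log\lambda\le\lambda^\nu/\nu$ for $\lambda\ge1$, we have $\nu r^\nu\le\alpha(r)\le r^\nu$. So $\Omega(\eta)$ is of the order of $\eta^{\nu/(1+\nu)}$, and (4) becomes

$$\int_1^\infty\big(\delta(t)/t\big)^{\nu/(1+\nu)}dt<\infty .$$

A truncation error $O((\log R)^{-\mu})$ thus guarantees stability exactly when $\mu>1/\nu$. Example (2) has $\nu=\mu=1$.

Every program with finite value admits the rate $\delta(t)=\min\{1,\max\{\varepsilon(t),e^{-t}\}\}$. So for this modulus Theorem 2(i) gives, with no hypothesis on the error,

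$$f(x)\ge v-C\|Ax-b\|\,\big(\log(e+\|x\|)\big)^{1/(1+\nu)}\qquad(x\ge0).$$

Theorem 2(ii), with $\delta(t)=t^{-\mu}$ and $\mu$ small, shows that the exponent cannot be lowered.

*Error of order $1/R$.* Let $\delta(t)=e^{-t}$. The definition of $\alpha$, with $s=\sqrt r$ for the upper bound, gives

$$\omega(r)\le\big(1+\log(1/r)\big)\alpha(r)\le2\omega(\sqrt r).$$

By Lemma 1, $e^{-2t}\le\rho(\delta(t)/t)\le e^{-t/2}$. So the integrand in (4) lies between $\omega(e^{-2t})/(3t)$ and $4\omega(e^{-t/4})/t$, and (4) is equivalent to

$$\int_0^{1/2}\frac{\omega(s)}{s\log(1/s)}\,ds<\infty. \tag{14}$$

The infinite gap in Theorem 1(ii) is the only possible form of instability when $h=0$.

PROPOSITION. *If $f$ itself has some modulus on $D$ and $v$ is finite, then (1) is either stable or has an infinite duality gap.*

Proof. If the gap is not infinite, then $\phi>-\infty$ everywhere. Take $\bar u$ in the relative interior of $\operatorname{dom}\phi$, and consider the polyhedron

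$$\{(x,\lambda)\mid 0\le\lambda\le1,\ x\in\kappa(\lambda\bar u)\}.$$

It contains no line, and its recession cone lies in the hyperplane $\lambda=0$. After replacing $\bar u$ by a small positive multiple, we may assume that it has no vertex with $0<\lambda<1$.

For $0<\lambda<1$, each $x\in\kappa(\lambda\bar u)$ can then be written as $(1-\lambda)x^0+\lambda x^1$ with $x^0\in K$, $x^1\in\kappa(\bar u)$ and $\|x^1-x^0\|\le M$. Here $M$ is the diameter of the set of vertices. If $\ell$ is a tangent at $x^0$, then (5) gives

$$f(x)\ge(1-\lambda)f(x^0)+\lambda\ell(x^1)\ge(1-\lambda)v+\lambda\big(\phi(\bar u)-LM\omega(M)\big).$$

Hence $\phi'(0;\bar u)>-\infty$, and (1) is stable. ∎

REMARK. If $\omega$ satisfies (14), as every Hölder modulus does, Theorem 1 remains true when $\delta(t)\ge e^{-t}$ is weakened to $\delta(t)>0$. Part (i) can be applied to $\max\{\delta(t),e^{-t}\}$, and the proof of part (ii) used only positivity. For unbounded moduli violating (14), we have not determined the effect of error bounds that decay faster than $1/R$.

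## 4. APPLICATIONS TO SEMIALGEBRAIC PROGRAMS AND STOCHASTIC PROGRAMS WITH RECOURSE

The truncation error may be hard to estimate. We now show that it can be ignored when $g$ is semialgebraic.

Say that $g$ has *bounded oscillation* on $D$ if it has some modulus there. Every modulus is at most $1+s$. So this means that subgradients $G(x)$ can be chosen with $\|G(x)-G(y)\|$ bounded over all $x,y\in D$ with $\|x-y\|\le1$.

An o-minimal structure on the real field is *polynomially bounded* if each definable function of one real variable is $O(t^N)$ at infinity for some $N$. The semialgebraic sets form such a structure. Miller [6] proved that every o-minimal structure on the real field that is not polynomially bounded defines the exponential function.

THEOREM 3. *Suppose (1) has finite value and $f=g+h$ on $D$, where $g$ has bounded oscillation on $D$ and $h$ is finite and convex on $R^n$. If $g$ is semialgebraic, or more generally definable in a polynomially bounded o-minimal structure, then (1) is stable. The corresponding statement is false in every other o-minimal structure on the real field.*

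Proof. By Lemma 2 we may assume that $h$ is affine, so that $f$ is definable. If (1) is not stable, then (13) fails for every $C$. Hence

$$\psi(k)=\inf\{\|x\|\mid x\in P,\ f(x)<v-k\|Ax-b\|\}$$

is a finite definable function of $k>0$. The program is of class $(\omega,\delta)$ for some $\omega$ and $\delta$, and $\Lambda(t)\le t$. So Theorem 2(i) gives $\psi(k)\ge e^{k/C}-e$. This contradicts polynomial boundedness.

The last assertion follows from Miller's theorem and example (2). ∎

Theorem 3 contains both the Lipschitz case and the quadratic case. It also allows a nonlinear first-stage cost in [12, Theorem 4]. We follow the terminology of [11,12].

THEOREM 4. *Consider a stochastic program with recourse in which the recourse matrix is fixed, the second-stage feasibility set $K_2$ is a polyhedron, and the random data have finite variance. Add a first-stage cost $g$ that has modulus $\omega$ on a polyhedron $D$ and is $+\infty$ elsewhere, and suppose the resulting value is finite. The equivalent convex program is stable if $g$ is semialgebraic, or if the truncation error is $O(\delta(t))$ for a rate satisfying (4).*

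Proof. By [11, Theorem (4.5)], the objective without $g$ is either identically $-\infty$ on $K_2$ or finite and Lipschitz there. The first case is excluded because the value is finite. A Lipschitz convex function on $K_2$ extends to a finite convex function $h$ on $R^n$. The restriction of $g$ to $D\cap K_2$ still has modulus $\omega$, as one sees by projecting $G$ onto the subspace parallel to that polyhedron. Now apply Theorem 3 or Theorem 1(i) on $D\cap K_2$. ∎

Two examples show the limits of these applications.

First, bounded oscillation in Theorem 3 cannot be replaced by any positive power bound on the growth of the subgradients. For a positive integer $N$, consider on $R^2_+$ the semialgebraic convex function

$$g(x)=\max_{k\ge1}\ \big\{k^{-1}-kx_1-k^{-N-1}x_2\big\},$$

where $k$ is real. The expression in braces decreases in $k$ once $k^N>(N+1)x_2$. So $g$ has subgradients of norm $O(1+\|x\|^{1/N})$. Treating $k\le k_0$ and $k\ge k_0$ separately gives $\limsup_{x_2\to\infty}g(x)\le k_0^{-1}-k_0x_1$ for every $k_0\ge 1$. Also $g(0,x_2)\ge0$. Under the constraint $x_1=0$, the value is therefore $0$ and the duality gap is infinite.

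Second, Walkup and Wets observed that finite variance cannot be omitted from their theorem. It cannot be exchanged for a Lipschitz gradient of the objective on the nonnegative orthant either. In Lemma 4 take $\omega(s)=s$ and $a(\tau)=r(\tau)=1/(1+\tau)$. Then (9) becomes

$$g(x)=E\,\min\{y\mid y\ge1-e^{1-\xi}x_2,\ \ y\ge-\xi x_1\},$$

where $\xi$ has density $\xi^{-2}$ on $[1,\infty)$. This is the objective of a linear stochastic program with fixed and complete recourse. Only the technology matrix is random, and it has finite moments of every positive order less than $1$. The gradient of $g$ is Lipschitz on the whole quadrant, yet the constraint $x_1=0$ produces an infinite duality gap.
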